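# Forward Effects, Integrity Constraints, and Planning under Uncertainty: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Web service composition (WSC) can be cast as planning with integrity constraints, at the price that every action triggers a belief update. Hoffmann, Bertoli, Helmert, and Pistore (2009) showed that this price disappears for tasks with *forward effects*. Actions then never change an existing proposition, and checking a sequence of consistent actions is coNP-complete at fixed arity. For *strictly forward effects* without inconsistent operators, they gave a sound compilation into conformant planning. It is complete for plans that use one output tuple per operator.

We give a simpler, self-contained proof of these results. It rests on one extension lemma and on individual runs, and needs no reasoning about beliefs or about equivalence classes of states. We also give a short reduction for the $\Sigma_2^p$-completeness of polynomially bounded plan existence under forward effects and fixed arity. Finally, we show that consistency of the actions, which is implicit in the original coNP bound, cannot be dropped unless NP = coNP.

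## 1. Introduction

A web service described by inputs, outputs, preconditions, and effects looks much like a planning operator, so it is natural to compose such services with a planner. Two features stand in the way. Services create new objects, and their descriptions refer to an ontology whose axioms must hold in every state. When an effect conflicts with the current state by way of the axioms, the state has to be repaired, and reasoning about minimal repairs is expensive.

Hoffmann, Bertoli, Helmert, and Pistore (2009), henceforth HBHP, found a syntactic condition under which no repair is ever needed. A task has *forward effects* if each effect literal mentions an output, and all literals of any one axiom have the same variables. Their travel agency example shows the idea. A booking service takes a train $c$ and creates an object $d$ with $\mathit{trainTicket}(d) \wedge \mathit{ticketFor}(d,c)$. The axiom $\forall x: \neg\mathit{trainTicket}(x) \vee \mathit{ticket}(x)$ adds information about $d$, and none about $c$ alone. The effects are *strictly* forward if, in addition, they mention no inputs.

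The main result announced in HBHP's abstract is spread over several formal statements. We prove all of them:

- **No belief update** (their Lemma 1, our Theorem 1). Under forward effects, an applicable action yields exactly those extensions of the current state by its outputs that satisfy the axioms and the effect.

- **Plan checking** (their Theorem 4, our Theorem 2). Under forward effects and fixed arity, it is coNP-complete to decide whether a sequence of consistent actions is a plan.

- **Compilation** (their Theorems 7 and 8, our Theorems 4 and 5). Under strictly forward effects, the axioms and all effects can be moved into the initial state of a conformant planning task. This is sound if each operator is consistent and is given fresh outputs. It is complete for plans that use at most one output tuple per operator.

HBHP's Theorem 4 does not mention consistency, although its proof relies on it. With inconsistent actions admitted, the statement is equivalent to NP = coNP (Proposition 1).

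The proof uses one construction. Given a state and any model of the axioms and an effect, keep the state on the old propositions and copy the model on the new ones. The result still satisfies the axioms. Applying this once shows that an action need not change anything, so minimality can be ignored, and a failing run is a polynomial certificate against a plan. Applying it at the end of a run, once for each operator that was *not* used, produces an initial state of the compiled task that reproduces the run. This gives soundness. Completeness follows by restricting to the objects that exist.

We also reprove HBHP's Theorem 5, on polynomially bounded plan existence at fixed arity. The original reduction builds chains of time steps with a growing number of operator inputs. Ours uses operators that have no inputs and a single output.

Section 2 collects background and Section 3 fixes the formalism. Section 4 treats forward effects, and Section 5 the compilation. Section 6 compares the proof with earlier work, and Section 7 concludes. The three results listed above are proved in full in the text. The two supplementary complexity results are sketched there and proved in Appendix A.

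## 2. Background

*Belief update* asks which states are possible after a formula has been made true. In the possible models approach of Winslett (1988), these are the models of the formula that differ from the previous state in an inclusion-minimal set of propositions. Because of the minimality test, propositional inference after such an update is $\Pi_2^p$-complete (Eiter & Gottlob, 1992).

*Conformant planning* asks for one action sequence that reaches the goal from each of many possible initial states. Tools such as Conformant-FF (Hoffmann & Brafman, 2006) accept a CNF description of these states. They do not create objects or maintain axioms, which is why a compilation is useful.

Our proofs use only the following external facts.

- Satisfiability of a CNF is NP-complete (Cook, 1971).
- Truth of $\exists U \forall V: \neg\Gamma$, for a CNF $\Gamma$, is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).
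- Take a set of universal sentences without function symbols or equality, and a non-empty set of constants containing those it mentions. The sentences are satisfiable iff their ground instances over these constants are propositionally satisfiable (Herbrand's theorem).

## 3. Formalizing WSC

The formalism is that of HBHP. We phrase its semantics in terms of runs.

### 3.1 Syntax

Formulas are built from a set $\mathcal P$ of predicates, without function symbols or equality. For a set $D$ of constants, $\mathcal P^D$ is the set of ground atoms, or *propositions*, over $D$. A *clause* is a disjunction of literals, universally quantified over exactly the variables occurring in it.

An *operator* is a tuple $o=(X_o,\mathrm{pre}_o,Y_o,\mathrm{eff}_o)$. Here $X_o$ and $Y_o$ are the input and output variables, $\mathrm{pre}_o$ is a conjunction of literals with variables in $X_o$, and $\mathrm{eff}_o$ is a conjunction of literals with variables in $X_o\cup Y_o$. An *action* $a$ instantiates $X_o$ with a tuple $C_a$ of constants and $Y_o$ with a tuple $E_a$ of pairwise distinct constants, giving ground conjunctions $\mathrm{pre}_a$ and $\mathrm{eff}_a$. We treat tuples as sets where convenient.

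A *task* is a tuple $(\mathcal P,\Phi_{IC},\mathcal O,C_0,\phi_0,\phi_G)$ of finite objects. Its components are the predicates, a set of clauses (the *integrity constraints*), a set of operators, the initial constants, a conjunction of ground literals, and a goal $\phi_G=\exists \vec x:\phi[\vec x]$, where $\phi$ is a conjunction of literals. Every constant occurring in the task belongs to $C_0$. We write $\Phi_{IC}[D]$ for the conjunction of all instances of the clauses with variables replaced by constants from $D$.

*Fixed arity* means that one constant bounds the arity of the predicates, the number of parameters of each operator, and the number of variables in the goal and in each clause.

### 3.2 Semantics

A *state* $s=(C_s,I_s)$ consists of a finite set $C_s\supseteq C_0$ and a truth assignment $I_s$ to $\mathcal P^{C_s}$. Quantifiers range over $C_s$. For $C_0\subseteq D\subseteq C_s$, the *restriction* $s|_D$ has the constants $D$ and agrees with $s$ on $\mathcal P^D$. We say that $s$ *extends* $s|_D$. Since $\Phi_{IC}$ is universal, it is preserved by restriction. Since $\phi_G$ is existential, it is preserved by extension.

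An action $a$ is *applicable* in $s$ if $C_a\subseteq C_s$, $E_a\cap C_s=\emptyset$, and $s\models\mathrm{pre}_a$. If it is not applicable, then $res(s,a):=\{s\}$. If it is, a *candidate* is a state $s'$ with
$$C_{s'}=C_s\cup E_a \quad\text{and}\quad s'\models\Phi_{IC}\wedge\mathrm{eff}_a .$$
Its *change set* is $\{p\in\mathcal P^{C_s}\mid I_{s'}(p)\neq I_s(p)\}$. Then $res(s,a)$ consists of the candidates whose change set is inclusion-minimal.

An *initial state* is a state over $C_0$ that satisfies $\Phi_{IC}\wedge\phi_0$. A *run* of $\pi=\langle a_1,\dots,a_n\rangle$ is a sequence $s_0,\dots,s_n$ in which $s_0$ is initial and $s_t\in res(s_{t-1},a_t)$ for $1\le t\le n$. Every state on a run satisfies $\Phi_{IC}$. The last states of the runs form what HBHP call the belief after $\pi$.

An action $a$ is *inconsistent* if $\Phi_{IC}\wedge\mathrm{eff}_a$ is unsatisfiable. An operator $o$ is *inconsistent* if $\Phi_{IC}\wedge\exists X_o,Y_o:\mathrm{eff}_o$ is unsatisfiable. The outcome of an inconsistent action is regarded as undefined. Accordingly, we call $\pi$ *blocked* if some $a_t$ is inconsistent and some run of $\langle a_1,\dots,a_{t-1}\rangle$ ends in a state where $a_t$ is applicable. (HBHP can also be read as omitting the applicability requirement here. All our results hold under both readings.)

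A *plan* is a sequence that is not blocked and all of whose runs end in a state satisfying $\phi_G$.

## 4. Forward Effects

We first prove the extension lemma and read off the semantics from it. We then turn to complexity.

### 4.1 $\mathcal{WSC}|_{fwd}$ and its Semantics

**Definition 1 (HBHP)** *A task has* forward effects, *or belongs to $\mathcal{WSC}|_{fwd}$, if:*

1. *for each operator $o$, every literal of $\mathrm{eff}_o$ contains a variable from $Y_o$; and*
2. *in each clause of $\Phi_{IC}$, all literals contain the same set of variables.*

*It has* strictly forward effects, *or belongs to $\mathcal{WSC}|_{sfwd}$, if moreover no $\mathrm{eff}_o$ contains a variable from $X_o$.*

**Lemma 1 (Extension)** *In a $\mathcal{WSC}|_{fwd}$ task, let $s\models\Phi_{IC}$ and let $D\supseteq C_s$ be finite. Let $\eta$ be a conjunction of ground literals over $D$, each mentioning a constant outside $C_s$. If $\Phi_{IC}[D]\wedge\eta$ is satisfiable, then some state over $D$ extends $s$ and satisfies $\Phi_{IC}\wedge\eta$.*

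**Proof:** Let $J$ be an assignment to $\mathcal P^D$ satisfying $\Phi_{IC}[D]\wedge\eta$. Call a proposition *old* if it lies in $\mathcal P^{C_s}$, and *new* otherwise. Give old propositions their value in $s$, and new ones their value in $J$. Then $\eta$ holds, because it mentions only new propositions.

Consider an instance of a clause. If all its variables are replaced by constants from $C_s$, then it mentions only old propositions, and it holds because $s$ satisfies it. Otherwise, some variable is replaced by a constant outside $C_s$. That variable occurs in every literal. So the instance mentions only new propositions, and it holds because $J$ satisfies it. □

**Theorem 1 (Semantics of $\mathcal{WSC}|_{fwd}$)** *In a $\mathcal{WSC}|_{fwd}$ task, let $s\models\Phi_{IC}$ and let $a$ be applicable in $s$. Then $res(s,a)$ is the set of candidates that extend $s$.*

**Proof:** If there is no candidate, both sets are empty. Otherwise Lemma 1 applies with $D=C_s\cup E_a$ and $\eta=\mathrm{eff}_a$, and gives a candidate whose change set is empty. Hence a change set is minimal iff it is empty. □

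In particular, each state on a run extends all earlier ones.

### 4.2 Computational Properties

With minimality gone, a run can be verified step by step.

**Theorem 2 (Plan Checking in $\mathcal{WSC}|_{fwd}$)** *For $\mathcal{WSC}|_{fwd}$ tasks with fixed arity, deciding whether all runs of a given sequence end in a goal state is coNP-complete. So is deciding whether a given sequence of consistent actions is a plan.*

**Proof:** A sequence of consistent actions is never blocked, so the second problem is a special case of the first.

For membership, a run whose last state violates $\phi_G$ certifies a negative answer. It has $n+1$ states, each over a subset of $C_0\cup\bigcup_t E_{a_t}$, so its size is polynomial. By Theorem 1, verifying it requires only comparing consecutive states and evaluating formulas of the task in given states. At fixed arity this takes polynomial time.

For hardness, let $\Gamma$ be a CNF, and read its variables and a new symbol $g$ as 0-ary predicates. Take $\Phi_{IC}=\{\gamma\vee g\mid\gamma\in\Gamma\}$, an empty $\phi_0$, and the goal $g$. The empty sequence is a plan iff $\Gamma$ is unsatisfiable. □

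HBHP's membership proof contains no consistency test, and elsewhere they suggest removing inconsistent operators in advance. Some assumption of this kind is necessary.

**Proposition 1 (Inconsistent Actions)** *For $\mathcal{WSC}|_{fwd}$ tasks with fixed arity, deciding whether an arbitrary sequence is a plan is in $\mathrm P^{\mathrm{NP}}$ and is NP-hard. It is coNP-complete iff $\mathrm{NP}=\mathrm{coNP}$.*

**Proof Sketch:** An NP oracle can test whether a sequence is blocked. For hardness, let the axioms force the output of a single action to satisfy a given CNF. □

Bounded plan existence needs no such assumption.

**Theorem 3 (Polynomially Bounded Plan Existence in $\mathcal{WSC}|_{fwd}$)** *Given a $\mathcal{WSC}|_{fwd}$ task with fixed arity and a bound $b$ in unary, deciding whether there is a plan of length at most $b$ is $\Sigma_2^p$-complete. Hardness holds already in $\mathcal{WSC}|_{sfwd}$, for consistent operators with no inputs and one output.*

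**Proof Sketch:** Membership follows from Proposition 1. Given $\exists u_1,\dots,u_m\,\forall V:\neg\Gamma$, introduce one operator for each of the literals $u_i$ and $\neg u_i$. For each $i$, the axioms admit an initial state in which only the two operators for $u_i$ are applicable. A plan of length at most $m$ must therefore pick exactly one literal per variable. The initial states that it leaves uncovered correspond to the models of $\Gamma$ agreeing with this choice. □

## 5. Compilation to Initial State Uncertainty

We recall HBHP's compilation and show that its executions are exactly the runs of the original task. Soundness and completeness then follow directly.

### 5.1 Compiling Strictly Forward Effects

Fix a $\mathcal{WSC}|_{sfwd}$ task and an output tuple $E_o$ for each operator $o$. Put
$$C:=C_0\cup\bigcup_{o\in\mathcal O}E_o,\qquad \eta_o:=\mathrm{eff}_o[E_o/Y_o].$$
Effects mention no inputs. So $\eta_o$ is ground, and it is the effect of every instance of $o$ with outputs $E_o$. The *compiled task* is defined as follows.

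- Its propositions are those in $\mathcal P^C$, a proposition $Ex(c)$ for each $c\in C$, and a proposition $Goal$, which is the goal.

- Its initial states are the models of $\Phi_{IC}[C]\wedge\phi_0\wedge\bigwedge_o\eta_o$ in which $Goal$ is false and $Ex(c)$ holds exactly for $c\in C_0$.

- Each instance $a$ of an operator $o$ with inputs in $C$ and outputs $E_o$ gives a *service action*, also written $a$. Its precondition is $\mathrm{pre}_a\wedge\bigwedge_{c\in C_a}Ex(c)\wedge\bigwedge_{e\in E_o}\neg Ex(e)$. It makes $Ex(e)$ true for all $e\in E_o$.

- Each instantiation $\vec c$ of the goal variables over $C$ gives a *goal action*. Its precondition is $\phi[\vec c]\wedge\bigwedge_{c\in\vec c}Ex(c)$. It makes $Goal$ true.

An action whose precondition fails leaves the state unchanged. A plan for the compiled task is a sequence that makes $Goal$ true from every initial state.

We call the outputs *separated* if no $E_o$ meets $C_0$, and if $E_o\cap E_{o'}\neq\emptyset$ implies $E_o=E_{o'}$ and $\eta_o=\eta_{o'}$. This covers HBHP's default of fresh constants for each operator, and their variant in which operators with identical effects share outputs. Their variant with several output tuples per operator is obtained by duplicating operators.

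Suppose the outputs are separated and $o$ is consistent. In a model of $\Phi_{IC}\wedge\exists X_o,Y_o:\mathrm{eff}_o$, we may let the constants $E_o$ denote the witnesses for $Y_o$, since they are distinct and do not occur in the task. Hence
$$\Phi_{IC}\wedge\eta_o \text{ is satisfiable, and therefore so is } \Phi_{IC}[D]\wedge\eta_o \text{ for every } D. \tag{1}$$

### 5.2 Predictable Runs

Call a state $w$ *full* if $C_w=C$ and $w\models\Phi_{IC}\wedge\phi_0\wedge\bigwedge_o\eta_o$. An initial state of the compiled task is a full state together with the prescribed values of $Ex$ and $Goal$, and no compiled action changes $w$.

Execute service actions $\pi=\langle a_1,\dots,a_n\rangle$ from $w$, and let $D_t$ be the set of constants satisfying $Ex$ after $t$ steps. By the definition of the service actions,
$$D_0=C_0,\qquad D_t=\begin{cases}D_{t-1}\cup E_{a_t}&\text{if $a_t$ is applicable in } w|_{D_{t-1}},\\ D_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$
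We call $w|_{D_0},\dots,w|_{D_n}$ the *trace* of $w$.

**Lemma 2 (Runs and Traces)** *Let $\pi$ be a sequence of service actions for a $\mathcal{WSC}|_{sfwd}$ task.*

*(a) The trace of every full state is a run of $\pi$.*

*(b) If the outputs are separated and all operators are consistent, then every run of $\pi$ is the trace of a full state.*

**Proof:** (a) All restrictions of $w$ satisfy $\Phi_{IC}\wedge\phi_0$, so $w|_{D_0}$ is initial. Let $a_t$ be an instance of $o$. If it is applicable in $w|_{D_{t-1}}$, then $w|_{D_t}$ extends this state by $E_o$ and satisfies $\Phi_{IC}\wedge\eta_o$. It therefore lies in $res(w|_{D_{t-1}},a_t)$ by Theorem 1. If $a_t$ is not applicable, the two states are equal, as required.

(b) Let $s_0,\dots,s_n$ be a run. Let $s:=s_n$, and let $\mathcal O'$ contain the operator of each $a_t$ that is applicable in $s_{t-1}$. By Theorem 1, $s$ extends every $s_t$, so
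$$C_s=C_0\cup\bigcup_{o\in\mathcal O'}E_o,\qquad s\models\Phi_{IC}\wedge\phi_0\wedge\bigwedge_{o\in\mathcal O'}\eta_o.\tag{3}$$
Add the remaining operators $o$ to $\mathcal O'$ one at a time, maintaining (3). If $E_o$ meets $C_s$, then by separation $o$ has the same outputs and effect as a member of $\mathcal O'$, and $s$ stays as it is. Otherwise, by (1) and Lemma 1, we can replace $s$ by an extension over $C_s\cup E_o$ that satisfies $\Phi_{IC}\wedge\eta_o$.

We end with a full state $w$ such that $s_t=w|_{C_{s_t}}$ for all $t$. The sets $C_{s_t}$ then obey the recursion (2), so the run is the trace of $w$. □

**Example 1** *Part (b) depends on the restriction on clauses. Take the axiom $\forall x,y:\neg A(x)\vee\neg B(y)$, which violates it, and one operator with effect $B(y)$. Let $C_0=\{c\}$, let $\phi_0$ be empty, and let the goal be $\neg A(c)$. Every full state satisfies $\neg A(c)$, so the goal action alone solves the compiled task. Yet the empty sequence is not a plan for the original task. It fails in the initial state with $A(c)$ and $\neg B(c)$, which has no full extension.*

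### 5.3 Soundness and Completeness

**Theorem 4 (Soundness of Compilation)** *Let a $\mathcal{WSC}|_{sfwd}$ task without inconsistent operators be compiled with separated outputs. Deleting the goal actions from a plan $\pi'$ for the compiled task leaves a plan $\pi$ for the original task.*

**Proof:** By (1), the actions of $\pi$ are consistent, so $\pi$ is not blocked. By Lemma 2(b), any run of $\pi$ is the trace of a full state $w$. Execute $\pi'$ from $w$. Goal actions have no influence on service actions, so the constants satisfying $Ex$ pass through the sets $D_0,\dots,D_n$. As $\pi'$ is a plan, the precondition of some goal action holds at one of these sets $D_t$. This means that $w|_{D_t}\models\phi_G$. Its extension $w|_{D_n}$, the last state of the run, then satisfies $\phi_G$ too. □

For completeness, we compile with the output tuples that a given plan uses, and with arbitrary tuples for the operators it does not use. An action of the plan with an input outside $C$ is never applicable and has no compiled counterpart. Such actions are understood to be omitted, which does not affect the last states of the runs.

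**Theorem 5 (Completeness of Compilation)** *Let $\pi$ be a plan for a $\mathcal{WSC}|_{sfwd}$ task in which each operator $o$ occurs with at most one output tuple $E_o$. Then $\pi$, followed by all goal actions, is a plan for the task compiled with these tuples.*

**Proof:** Let $w$ be a full state. By Lemma 2(a), its trace is a run of $\pi$, so $w|_{D_n}\models\phi_G$. Hence one of the appended actions makes $Goal$ true, and no action makes it false. □

## 6. Related Work

The closest work is that of HBHP, to whom the formalism, the two special cases, the compilation, and the results reproved here are due. Their article develops a conference paper by Hoffmann, Bertoli, and Pistore (2007). Sirbu and Hoffmann (2008) build a composition tool in the same line of work. We know of no later simplification of the proofs.

The observation that each ground clause mentions only old or only new propositions is HBHP's. They use it in the proof of their Lemma 1, to refute the assumption that a minimal update changes an old proposition. Stating it as an extension property lets the same few lines serve for the compilation as well. Together with the use of runs, this shortens the argument in three places.

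- For plan checking, HBHP guess one interpretation over all constants that might be created, plus a set of constants for each step, and must match such guesses with executions. Here the certificate is the run itself.

- For the compilation, their Lemma 3 assigns to each state $s$ an equivalence class $[s]$ of compiled states. It then shows by induction that each compiled belief is a union of such classes, computing the image of a class under an action. Soundness also needs every $[s]$ to be non-empty, which is treated there as evident. Here the extension of the last state is proved and is all that is needed. The classes, the identity between beliefs, and the reordering of goal actions disappear.

- For bounded plan existence, their reduction creates a chain of time steps and pads it so that setting a variable twice exceeds the length bound. The operators take the whole chain as input, so the tasks as printed do not have fixed arity. Our reduction needs neither chain nor padding, and has fixed arity.

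Two of the ideas have relatives in other fields. The second condition of Definition 1 is close to the *parametric* sentences of Oberschelp (1982), in which every atom contains all quantified variables. Their models are known to have strong amalgamation properties (see Kruckman, 2019), and Lemma 1 is an elementary argument of that kind. The proof of Theorem 3 views a plan as a cover of the initial states. It is akin to the $\Sigma_2^p$-hardness of succinct set cover (Umans, 1999) and of finding small equivalent subsets of a CNF (Liberatore, 2005). Liberatore's reduction likewise uses a size bound to force one choice per existential variable. We use neither result.

## 7. Discussion

Under forward effects, every state satisfying the axioms can be extended by any consistent effect on fresh outputs. This one property explains why belief update is unnecessary and, for strictly forward effects, why the effects of all consistent operators may be asserted in advance. The resulting proof adds no hypotheses to HBHP's statements, apart from making explicit the consistency assumption that their coNP bound requires. We have not revisited their results on unrestricted tasks or on undecidability.

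The restriction on clauses is used only in the proof of Lemma 1. To carry Theorems 1, 4, and 5 over to another class of clausal axioms, it therefore suffices to establish that lemma for the class.

## Appendix A. Proofs

**Proposition 1** *For $\mathcal{WSC}|_{fwd}$ tasks with fixed arity, deciding whether an arbitrary sequence is a plan is in $\mathrm P^{\mathrm{NP}}$ and is NP-hard. It is coNP-complete iff $\mathrm{NP}=\mathrm{coNP}$.*

**Proof:** By Herbrand's theorem, $a_t$ is consistent iff $\Phi_{IC}[D]\wedge\mathrm{eff}_{a_t}$ is satisfiable, where $D$ consists of $C_0\cup C_{a_t}\cup E_{a_t}$ and one further constant. This formula has polynomial size. The existence of a run of $\langle a_1,\dots,a_{t-1}\rangle$ is in NP, with or without the demand that $a_t$ be applicable at its end, since runs can be verified as in Theorem 2. So $2n$ oracle calls decide whether the sequence is blocked. By Theorem 2, one more call decides whether all runs reach the goal.

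For hardness, let $\Gamma$ be a CNF, and read its variables as unary predicates. For a clause $\gamma\in\Gamma$, let $\gamma(x)$ be the result of giving each predicate the argument $x$. With a new predicate $T$, put
$$\Phi_{IC}=\{\forall x:\neg T(x)\vee\gamma(x)\mid\gamma\in\Gamma\},\qquad C_0=\{c\},\qquad \phi_0=\phi_G=\neg T(c).$$
The only operator has no inputs, an empty precondition, the output $y$, and the effect $T(y)$. Let $a$ be its instance with an output $e\neq c$.

Making all propositions false gives an initial state, and $a$ is applicable in it. Moreover, $a$ is consistent iff $\Gamma$ is satisfiable. If $a$ is inconsistent, then $\langle a\rangle$ is blocked. If $a$ is consistent, then $\langle a\rangle$ is a plan, because $\neg T(c)$ persists by Theorem 1. This proves NP-hardness.

An NP-hard problem lies in coNP only if NP = coNP. Conversely, if NP = coNP, then $\mathrm P^{\mathrm{NP}}=\mathrm{coNP}$, and the problem is coNP-hard by Theorem 2. □

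**Theorem 3** *Given a $\mathcal{WSC}|_{fwd}$ task with fixed arity and a bound $b$ in unary, deciding whether there is a plan of length at most $b$ is $\Sigma_2^p$-complete. Hardness holds already in $\mathcal{WSC}|_{sfwd}$, for consistent operators with no inputs and one output.*

**Proof:** Up to renaming of the constants outside $C_0$, a sequence of at most $b$ actions has polynomial size. We can guess it and check it with an NP oracle, by Proposition 1. This proves membership.

For hardness, take $\exists u_1,\dots,u_m\,\forall V:\neg\Gamma$, with $\Gamma$ a CNF and $m\geq1$. Let $\Lambda=\{u_1,\neg u_1,\dots,u_m,\neg u_m\}$. The 0-ary predicates are the quantified variables, new symbols $z_1,\dots,z_m$, and a new symbol $p_\ell$ for each $\ell\in\Lambda$. There is one unary predicate $G$. Put $\Delta:=\Gamma\cup\{\ell\vee p_\ell\mid\ell\in\Lambda\}$, and let $\Phi_{IC}$ consist of the ground clauses
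$$\delta\vee z_1\vee\dots\vee z_m\quad(\delta\in\Delta),\qquad\qquad \neg z_i\vee p_{u_i},\quad \neg z_i\vee p_{\neg u_i}\quad(1\le i\le m).$$
The operators are $o_\ell=(\emptyset,p_\ell,\{y\},G(y))$ for $\ell\in\Lambda$. Both $C_0$ and $\phi_0$ are empty, the goal is $\exists y:G(y)$, and $b:=m$. The task has strictly forward effects and fixed arity. All operators and actions are consistent, since $G$ does not occur in $\Phi_{IC}$ and making all $z_i$ and $p_\ell$ true satisfies $\Phi_{IC}$.

Consider a sequence that uses exactly the operators $o_\ell$ with $\ell\in L$. We claim that it is a plan iff
$$\Theta_L:=\Phi_{IC}\wedge\bigwedge_{\ell\in L}\neg p_\ell$$
is unsatisfiable. A model of $\Theta_L$ is an initial state in which no action of the sequence is applicable, so no constant is created and the goal fails. If there is no model, then each initial state satisfies the precondition of some action in the sequence. The first such action is applicable, since no constant exists yet. It achieves the goal, which persists by Theorem 1. This proves the claim.

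If $L$ contains neither $u_i$ nor $\neg u_i$, then making exactly $z_i$, $p_{u_i}$, and $p_{\neg u_i}$ true satisfies $\Theta_L$. So for a plan of length at most $m$, the set $L$ contains exactly one literal for each $i$. That is, $L$ is an assignment to $u_1,\dots,u_m$.

Now let $L$ be any such assignment. A model of $\Theta_L$ makes all $z_i$ false. It therefore satisfies $\Delta$, and hence $\Gamma\wedge\bigwedge L$. Conversely, a model of $\Gamma\wedge\bigwedge L$ becomes a model of $\Theta_L$ if we make all $z_i$ false and make $p_\ell$ true exactly for $\ell\notin L$. Thus a plan of length at most $m$ exists iff $\Gamma\wedge\bigwedge L$ is unsatisfiable for some assignment $L$, that is, iff the quantified formula is true. □

## References

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *Proc. STOC-71*, pp. 151–158.

Eiter, T., & Gottlob, G. (1992). On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence, 57*, 227–270.

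Hoffmann, J., Bertoli, P., Helmert, M., & Pistore, M. (2009). Message-based web service composition, integrity constraints, and planning under uncertainty: A new connection. *Journal of Artificial Intelligence Research, 35*, 49–117. arXiv:1401.3470.

Hoffmann, J., Bertoli, P., & Pistore, M. (2007). Web service composition as planning, revisited: In between background theories and initial state uncertainty. In *Proc. AAAI-07*.

Hoffmann, J., & Brafman, R. (2006). Conformant planning via heuristic forward search: A new approach. *Artificial Intelligence, 170*, 507–541.

Kruckman, A. (2019). Disjoint $n$-amalgamation and pseudofinite countably categorical theories. *Notre Dame Journal of Formal Logic, 60*. arXiv:1510.03539.

Liberatore, P. (2005). Redundancy in logic I: CNF propositional formulae. *Artificial Intelligence, 163*, 203–232. arXiv:cs/0211031.

Oberschelp, W. (1982). Asymptotic 0-1 laws in combinatorics. In *Combinatorial Theory*, Lecture Notes in Mathematics 969. Springer.

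Sirbu, A., & Hoffmann, J. (2008). Towards scalable web service composition with partial matches. In *Proc. ICWS-08*.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science, 3*, 1–22.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. FOCS-99*, pp. 465–474.

Winslett, M. (1988). Reasoning about action using a possible models approach. In *Proc. AAAI-88*, pp. 89–93.

Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science, 3*, 23–33.
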